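\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}

\title{Observability of the stochastic beam equation uniformly in the noise, with optimal small-time cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

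\begin{document}
\maketitle

\begin{abstract}
We study a clamped stochastic beam in a Brownian filtration. The drift contains $y,y_x,y_{xx},y_t$ with bounded adapted coefficients, and the diffusion term is an arbitrary square integrable adapted process. At one endpoint we observe, during $(0,T)$, the bending moment in $L^2$ and the shear force in any negative Sobolev norm. We prove that these data and the drift source control the mean energy at every time $t<T$, and also the diffusion term on $(0,t)$. The constant is explicit and does not depend on the diffusion term. For each fixed positive bound on the coefficients, the logarithm of the best such constant for the initial state has exact order $T^{-2}/\log(1/T)$ as $T\to0$. Without lower order terms the order is $1/T$. The upper bound comes from a Carleman estimate with no It\^o term, and the lower bound from a cascade of Gaussian packets generated by the noise.
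\end{abstract}

\section{Introduction}

Put $I=(0,1)$ and $Q=(0,T)\times I$. This paper deals with the stochastic beam equation
\begin{equation}\label{eq}
\begin{cases}
dy_t+y_{xxxx}\,dt=(a_0y+a_1y_x+a_2y_{xx}+a_3y_t+f)\,dt+g\,dB(t)&\text{in }Q,\\
y=y_x=0&\text{on }(0,T)\times\{0,1\},\\
y(0)=y_0,\quad y_t(0)=y_1&\text{in }I,
\end{cases}
\end{equation}
driven by a real Brownian motion $B$. Any other bounded interval reduces to $I$ by translation and scaling. We ask how much of the solution, and of the noise intensity $g$, can be read from the bending moment $y_{xx}(t,1)$ and the shear force $y_{xxx}(t,1)$.

For deterministic beams and plates, observability has been proved by multipliers \cite{Lions} and by Carleman estimates \cite{Zhang01}. These equations propagate at infinite speed, so an arbitrarily short time $T$ suffices, and the typical cost is $e^{C/T}$; see \cite{Miller04}. In the stochastic case the usual tool is a weighted It\^o identity, as in \cite{Zhang08} for the wave equation. Its It\^o correction normally puts $g$ on the right-hand side of the estimate. When $g$ depends on $y$, the constant then depends on the size of the noise.

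Zhen, He, Xu and Yang \cite[Theorem 1.1]{ZHXY} treat \eqref{eq} with all $a_j=0$ and data in $(H^4\cap H^2_0)\times H^2$. Their inequality bounds the final energy by the $L^2$ norms of both traces, the $L^2_{\cF}(0,T;H^2)$ norm of $f$ and the $L^\infty_{\cF}(0,T;H^4)$ norm of $g$. Later, Yu and Zhang \cite{YZ} and L\"u and Wang \cite{LW} proved exact controllability of refined stochastic beam and plate equations. The one-dimensional observability inequality in \cite[Remark 1.7]{LW} concerns a backward system in $H^3\times H^1$. It needs coefficients that are at least Lipschitz in $x$, uses both traces in $L^2$, and has the martingale terms on the right. On the side of inverse problems, L\"u and Zhang \cite{LZ} determine the noise intensity of a wave equation from boundary data and the terminal displacement, and Yuan \cite{Yuan} studies an inverse source problem for stochastic beams. Uniqueness of a diffusion source without terminal data was recently obtained for parabolic equations in \cite{LLQW}.

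Our aim is an inequality for \eqref{eq} that holds for all finite energy solutions and all bounded coefficients, and in which $g$ is estimated rather than given. We also determine the order of its best constant for small $T$, which differs from the deterministic one.

We use the following notation. The filtration $\{\cF_t\}$ is the augmented filtration generated by $B$ and by a $\sigma$-field $\cF_0$ independent of $B$, possibly trivial. The subscript $\cF$ indicates spaces of progressively measurable processes. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(I)$. An integer $N\ge1$ is fixed throughout, and $H^{-N}(0,T)$ is the dual of $H^N_0(0,T)$ equipped with the full $H^N$ norm. Unless stated otherwise, constants $C$ depend only on $N$. All data in \eqref{eq} are real, and we assume that
\begin{equation}\label{hyp}
\begin{gathered}
a_0,\dots,a_3\ \text{are progressively measurable random fields with }|a_j|\le M,\\
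f,g\in L^2_{\cF}(0,T;L^2(I)),\qquad (y_0,y_1)\in L^2(\Omega,\cF_0;H^2_0(I)\times L^2(I)).
\end{gathered}
\end{equation}
The mean energy and the observation of a solution are
\[
\cE(t)=\E\big(\|y_{xx}(t)\|^2+\|y_t(t)\|^2\big),\qquad
\cO_N(y)=\E\big(\|y_{xx}(\cdot,1)\|^2_{L^2(0,T)}+\|y_{xxx}(\cdot,1)\|^2_{H^{-N}(0,T)}\big).
\]
By Lemma \ref{lem:trace} below, $\cO_N(y)\le\cO_1(y)<\infty$. For $h>0$ let
\[
\Lambda(h,M)=\log\Big(2+\frac1{Mh^3}\Big),\qquad
\Gamma(h,M)=1+M^{2/3}+\frac1h+\frac1{h^2\Lambda(h,M)},
\]
with $\Lambda=\infty$ and the last term equal to zero if $M=0$. We can now state the main results.

\begin{theorem}[Observability inequality]\label{thm:obs}
There is a constant $C=C(N)$ such that, for all $T>0$ and $M\ge0$, every solution of \eqref{eq} under \eqref{hyp} satisfies, for $0\le t<T$,
\begin{equation}\label{obs}
\cE(t)+\frac1{1+T}\,\E\int_0^t\|g(s)\|^2ds\le e^{C\Gamma(T-t,M)}\Big(\cO_N(y)+\E\int_0^T\|f(s)\|^2ds\Big).
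\end{equation}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:opt}
There are absolute constants $c,T_0>0$ with the following property. For $0<T\le T_0$ and $0\le M\le1$ there exist $a_0$, $g$ and nonzero initial data satisfying \eqref{hyp} such that the solution of \eqref{eq} with $a_1=a_2=a_3=0$ and $f=0$ satisfies
\[
\cE(0)\ge e^{c\Gamma(T,M)}\,\cO_1(y).
\]
\end{theorem}

Let $K(T,M)$ be the least constant such that $\cE(0)\le K(T,M)\,\cO_N(y)$ for all solutions under \eqref{hyp} with $f=0$. It is nondecreasing in $M$. The two theorems therefore give, as $T\to0$,
\[
\log K(T,0)\asymp\frac1T,\qquad\qquad
\log K(T,M)\asymp\frac1{T^2\log(1/T)}\quad\text{for each fixed }M>0 .
\]
At the final time we obtain the following estimate.

\begin{corollary}\label{cor}
Assume \eqref{hyp}, and suppose that $\|g\|\le L(\|y_{xx}\|+\|y_t\|)+\|g_0\|$ a.e.\ in $(0,T)\times\Omega$, with $L\ge0$ and $g_0\in L^2_{\cF}(0,T;L^2(I))$. Then
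\[
\cE(T)\le C(N,T,M,L)\Big(\cO_N(y)+\E\int_0^T(\|f\|^2+\|g_0\|^2)\,dt\Big).
\]
Conversely, $\cO_N(y)\le C(T,M)\big(\cE(T)+\E\int_0^T\|f\|^2dt\big)$.
\end{corollary}

\begin{remark}
The case $M=L=0$ of Corollary \ref{cor} contains \cite[Theorem 1.1]{ZHXY}, read with all norms squared, and uses weaker norms of $f$, $g$ and the shear force. Since $g$ is arbitrary, Theorem \ref{thm:obs} also applies to finite energy solutions with multiplicative noise, linear or not, and the constant does not depend on its size. Applied to a difference of two solutions, it shows that for given $a_j$ and $f$ the two boundary processes determine $(y_0,y_1)$ and $g$ on all of $(0,T)$. No terminal measurement is needed.
\end{remark}

\begin{remark}
Two restrictions in Theorem \ref{thm:obs} are necessary. First, the shear force cannot be omitted for general $M$. Take a smooth function $\phi$, positive on $I$, equal to $x^2$ near $0$ and to $(1-x)^3$ near $1$. Then $a_0=\phi''''/\phi$ is bounded, and $y=\phi$ is a stationary solution with $f=g=0$ and $y_{xx}(\cdot,1)=0$. Second, $t=T$ cannot be allowed. Take zero initial data, $M=0$, $f=0$ and $g=\varepsilon^{-1/2}\mathbf 1_{(T-\varepsilon,T)}e_1$, where $e_1$ is a normalized clamped eigenfunction of $\partial_x^4$. Then $\cE(T)=1$, while $\cO_N(y)\to0$ as $\varepsilon\to0$.
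\end{remark}

\begin{remark}
Theorem \ref{thm:opt} concerns constants that are uniform in $g$. We do not claim that the rate is optimal for multiplicative noise of a fixed size, or that the term $M^{2/3}$ is optimal for large $M$.
\end{remark}

Solutions are understood in the usual weak sense. We abbreviate the drift in \eqref{eq} by $F=a_0y+a_1y_x+a_2y_{xx}+a_3y_t+f$.

\begin{definition}
A solution of \eqref{eq} is a process $y\in L^2_{\cF}\big(\Omega;C([0,T];H^2_0(I))\cap C^1([0,T];L^2(I))\big)$ such that $y(0)=y_0$ and, almost surely, for all $t\in[0,T]$ and $v\in H^2_0(I)$,
\[
(y_t(t),v)=(y_1,v)+\int_0^t\big[(F,v)-(y_{xx},v_{xx})\big]ds+\int_0^t(g,v)\,dB(s).
\]
\end{definition}

Theorem \ref{thm:obs} is derived from a Carleman estimate for solutions that vanish near $t=0$ and $t=T$. For $\lambda\ge1$ and a Lipschitz function $\psi:\R\to\R$, we use the weight
\begin{equation}\label{weight}
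\theta(t,x)=\exp\Big(\frac\lambda2(1+x)^2+\psi(t)\Big).
\end{equation}
Inequalities for $\psi''$ are meant in the sense of distributions.

\begin{theorem}[Carleman estimate]\label{thm:car}
Let $\lambda\ge1$, $0<\gamma\le\lambda^2$, and
\begin{equation}\label{psi}
-4\lambda\le\psi\le0,\qquad|\psi'|\le\gamma,\qquad\psi''\ge-\lambda^3 .
\end{equation}
Let $z$ be a solution of $dz_t+z_{xxxx}\,dt=H\,dt+G\,dB$ with clamped ends, where $H,G\in L^2_{\cF}(0,T;L^2(I))$. Suppose that $z,H,G$ vanish for $t$ outside a deterministic compact interval $J\subset(0,T)$, and extend them and the traces of $z$ by zero. Then
\begin{equation}\label{car}
\begin{aligned}
&\E\int_Q\theta^2\big(\lambda^7z^2+\lambda^5z_x^2+\lambda^3z_{xx}^2+\lambda^3z_t^2\big)dx\,dt\\
&\qquad\le Ce^{\gamma^2/\lambda^3}\,\E\int_Q\theta^2H^2\,dx\,dt
+e^{C\lambda}\,\E\big(\|z_{xx}(\cdot,1)\|^2_{L^2(\R)}+\|z_{xxx}(\cdot,1)\|^2_{H^{-N}(\R)}\big).
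\end{aligned}
\end{equation}
\end{theorem}

The process $G$ does not appear in \eqref{car}. To prove this, we use martingale representation to split $z$ into its responses to the noise at the different times $s$. Each response starts at time $s$ with zero displacement, so its odd reflection about $s$ solves a deterministic beam equation on the whole line. The weight has to be reflected too, and this creates a corner. Correcting the corner costs the factor $e^{\gamma^2/\lambda^3}$, which produces the last term of $\Gamma$.

\begin{remark}
Several tools come from earlier work. The multiplier $xy_x$ and the reduction of a plate to a Schr\"odinger equation are classical \cite{Lions,Zhang01}. Lemma \ref{lem:id} is the standard weighted identity for the Schr\"odinger operator; compare \cite{BP}. Reflection in time is common in hyperbolic inverse problems \cite{IY}, and the telescoping argument follows \cite{Miller10,PW}. Martingale representation is used in \cite{LW26}, in a different way, to transfer deterministic controllability to stochastic systems. The multiplier in \cite{LW} contains no velocity term, which offers another way to avoid an It\^o correction when the weight varies slowly in time. Finally, a potential that switches off one solution where another dominates goes back to counterexamples to unique continuation such as \cite{Meshkov}, used for observability constants in \cite{DZZ}. In our example the dominating solutions are created by the noise.
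\end{remark}

Section \ref{sec:energy} contains the energy estimates and the construction of the traces. Section \ref{sec:det} treats the deterministic beam. Theorem \ref{thm:car} is proved in Section \ref{sec:car}, Theorem \ref{thm:obs} and Corollary \ref{cor} in Section \ref{sec:obs}, and Theorem \ref{thm:opt} in Section \ref{sec:opt}.

\section{Energy estimates and boundary regularity}\label{sec:energy}

The lower order terms in \eqref{eq} are bounded operators on the energy space. Hence \eqref{eq} has a unique solution under \eqref{hyp}; see \cite{DPZ}. Let $\Pi_n$ be the orthogonal projection onto the first $n$ clamped eigenfunctions of $\partial_x^4$. Then $y^n=\Pi_ny$ is smooth in $x$ and solves
\[
dy^n_t+y^n_{xxxx}\,dt=\Pi_nF\,dt+\Pi_ng\,dB .
\]
By Dini's theorem, the mean energy of $y-y^n$ tends to zero uniformly on $[0,T]$.

\begin{lemma}
For $0\le t_1\le t_2\le T$,
\begin{align}
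\cE(t_1)+\E\int_{t_1}^{t_2}\|g\|^2dt&\le e^{5(1+M)(t_2-t_1)}\Big(\cE(t_2)+\E\int_{t_1}^{t_2}\|f\|^2dt\Big),\label{back}\\
\cE(t_2)&\le e^{5(1+M)(t_2-t_1)}\Big(\cE(t_1)+\E\int_{t_1}^{t_2}(\|f\|^2+\|g\|^2)\,dt\Big).\label{forw}
\end{align}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $y^n$ and let $n\to\infty$. This shows that $\cE$ is absolutely continuous, with $\cE'=2\E(F,y_t)+\E\|g\|^2$. Since $\|y\|\le\|y_x\|\le\|y_{xx}\|$ on $H^2_0(I)$,
\[
\big|\cE'-\E\|g\|^2\big|\le5(1+M)\cE+\E\|f\|^2 .
\]
Multiply by $e^{\pm5(1+M)t}$ and integrate.
\end{proof}

Let $\cT$ be the space of $\zeta\in C_c^\infty(\R\times[0,1])$ with $\zeta=\zeta_x=0$ at $x=0$. For a quadruple $W=(w,H,\beta,\sigma)$, where $\beta$ and $\sigma$ are distributions in $t$, set
\[
\cL(W,\zeta)=\iint(-w_t\zeta_t+w_{xx}\zeta_{xx}-H\zeta)\,dx\,dt-\langle\beta,\zeta_x(\cdot,1)\rangle+\langle\sigma,\zeta(\cdot,1)\rangle .
\]
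For smooth $w$, the condition $\cL(W,\cdot)=0$ says that $w_{tt}+w_{xxxx}=H$, $\beta=w_{xx}(\cdot,1)$ and $\sigma=w_{xxx}(\cdot,1)$.

\begin{lemma}\label{lem:trace}
The pairs $(y^n_{xx}(\cdot,1),y^n_{xxx}(\cdot,1))$ converge in $L^2\big(\Omega;L^2(0,T)\times H^{-1}(0,T)\big)$. We take their limit $(\beta,\sigma)$ as the definition of $(y_{xx}(\cdot,1),y_{xxx}(\cdot,1))$. With an absolute constant $C$,
\begin{equation}\label{hidden}
\cO_1(y)\le C(1+T)\Big(\sup_{[0,T]}\cE+\E\int_0^T(\|F\|^2+\|g\|^2)\,dt\Big).
\end{equation}
Moreover, for every $\zeta\in\cT$ supported in $0<t<T$,
\begin{equation}\label{green}
\cL\big((y,F,\beta,\sigma),\zeta\big)=\int_0^T(g(s),\zeta(s))\,dB(s)\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $y,F,g$ take values in the range of some $\Pi_n$. It\^o's formula for $(y_t,xy_x)$ and the equality $2(y_{xxxx},xy_x)=3\|y_{xx}\|^2-y_{xx}^2(t,1)$ give
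\begin{equation}\label{mult}
\E\int_0^Ty_{xx}^2(t,1)\,dt=2\E(y_t,xy_x)\Big|_0^T+\E\int_Q\big(y_t^2+3y_{xx}^2-2xy_xF\big)dx\,dt .
\end{equation}
Testing the equation with $\varphi=3x^2-2x^3$ gives, as distributions in $t$,
\[
y_{xxx}(t,1)=(F,\varphi)-(y_{xx},\varphi'')-\frac d{dt}\Big[(y_t,\varphi)-\int_0^t(g,\varphi)\,dB\Big].
\]
These two formulas imply \eqref{hidden}, and It\^o's formula for $(y_t,\zeta)$ gives \eqref{green}. In general, \eqref{hidden} applied to $y^n-y^k$ shows that the traces of $y^n$ form a Cauchy sequence. Both \eqref{hidden} and \eqref{green} pass to the limit.
\end{proof}

Identity \eqref{green} determines $\beta$ and $\sigma$. In particular they are the usual traces if $y\in L^2_{\cF}(0,T;H^4(I))$.

\section{Identity and estimate for the deterministic beam}\label{sec:det}

We start with a pointwise identity. Write $q=\lambda(1+x)$, so that $\theta_x=q\theta$ and $q_x=\lambda$.

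\begin{lemma}\label{lem:id}
Let $\psi$ be smooth, $v\in C^\infty(\R;H^2(I;\mathbb C))$ and $u=\theta v$. Then $\theta(iv_t+v_{xx})=Su+Au$, where
\[
Su=iu_t+u_{xx}+q^2u,\qquad Au=-i\psi'u-2qu_x-\lambda u,
\]
and
\begin{equation}\label{id}
2\re(Su\,\overline{Au})=4\lambda|u_x|^2+(4\lambda q^2+\psi'')|u|^2-\partial_tV_0-\partial_xV_1,
\end{equation}
with
\begin{align*}
V_0&=\psi'|u|^2+2q\re(iu\bar u_x),\\
V_1&=2q|u_x|^2+2\lambda\re(u_x\bar u)+2q^3|u|^2-2q\re(iu\bar u_t)-2\psi'\re(iu_x\bar u).
\end{align*}
\end{lemma}

\begin{proof}
The first formula follows by differentiating $v=\theta^{-1}u$. Put $A_1u=-i\psi'u$ and $A_2u=-2qu_x-\lambda u$. Then
\begin{align*}
2\re(Su\,\overline{A_1u})&=\psi''|u|^2-\partial_t(\psi'|u|^2)+\partial_x\big(2\psi'\re(iu_x\bar u)\big),\\
2\re(iu_t\,\overline{A_2u})&=-\partial_t\big(2q\re(iu\bar u_x)\big)+\partial_x\big(2q\re(iu\bar u_t)\big),\\
2\re(u_{xx}\,\overline{A_2u})&=4\lambda|u_x|^2-\partial_x\big(2q|u_x|^2+2\lambda\re(u_x\bar u)\big),\\
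2\re(q^2u\,\overline{A_2u})&=4\lambda q^2|u|^2-\partial_x\big(2q^3|u|^2\big).
\end{align*}
Their sum is \eqref{id}.
\end{proof}

Let $X$ be the separable Hilbert space of real quadruples $W=(w,H,\beta,\sigma)$ with
\[
w\in L^2(\R;H^2_0(I))\cap H^1(\R;L^2(I)),\quad H\in L^2(\R\times I),\quad\beta\in L^2(\R),\quad\sigma\in H^{-N}(\R).
\]
We write $|W|_\partial^2=\|\beta\|^2_{L^2(\R)}+\|\sigma\|^2_{H^{-N}(\R)}$. Double integrals are over $\R\times I$, and $\|\cdot\|_2$ is the norm of $L^2(\R\times I)$.

\begin{proposition}\label{prop:det}
Let $\lambda\ge1$ and
\begin{equation}\label{psi2}
-5\lambda\le\psi\le0,\qquad|\psi'|\le2\lambda^2,\qquad\psi''\ge-2\lambda^3 .
\end{equation}
If $W\in X$ has compact support in time and $\cL(W,\zeta)=0$ for all $\zeta\in\cT$, then
\begin{equation}\label{det}
\lambda^3\iint\theta^2(w_{xx}^2+w_t^2)\le C\iint\theta^2H^2+e^{C\lambda}|W|_\partial^2 .
\end{equation}
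\end{proposition}

\begin{proof}
Mollifying $\psi$ preserves \eqref{psi2}, and \eqref{det} is stable under uniform convergence of $\psi$. So we may take $\psi$ smooth.

\emph{Step 1: smooth solutions.} Suppose that $w\in C_c^\infty(\R;H^4(I)\cap H^2_0(I))$, and put $v=w_{xx}-iw_t$. Then $iv_t+v_{xx}=H$. At $x=0$ and $x=1$ we have $w_t=w_{xt}=0$, so $u,u_x,u_t$ are real there, and
\[
V_1=2qu_x^2+2\lambda uu_x+2q^3u^2 .
\]
At $x=0$ this equals $2\lambda(u_x^2+uu_x+\lambda^2u^2)\ge0$. At $x=1$ we have $u=\theta\beta$ and $u_x=\theta(\sigma+2\lambda\beta)$. Integrate \eqref{id}, using $2\re(Su\,\overline{Au})\le\theta^2H^2$ and $4\lambda q^2+\psi''\ge2\lambda^3$. We get
\begin{equation}\label{smooth}
\lambda^3\iint\theta^2(w_{xx}^2+w_t^2)\le\iint\theta^2H^2+e^{C\lambda}\big(\|\beta\|^2_{L^2(\R)}+\|\sigma\|^2_{L^2(\R)}\big).
\end{equation}

\emph{Step 2: the mollified part.} For general $W$, let $W^\varepsilon=\varrho_\varepsilon*W$ be the convolution in time with a standard nonnegative mollifier supported in $[-\varepsilon,\varepsilon]$. Then $\cL(W^\varepsilon,\cdot)=0$. Hence $w^\varepsilon_{xxxx}=H^\varepsilon-w^\varepsilon_{tt}$, so $w^\varepsilon$ is as in Step 1, with traces $\beta^\varepsilon$ and $\sigma^\varepsilon$. Choose $\varepsilon=e^{-32\lambda}$. Since $\varepsilon|\psi'|\le2$, we have $\|\theta H^\varepsilon\|_2\le e^2\|\theta H\|_2$. Also $\|\sigma^\varepsilon\|_{L^2}\le C\varepsilon^{-N}\|\sigma\|_{H^{-N}}$. Thus \eqref{smooth} gives
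\begin{equation}\label{low}
\lambda^3\iint\theta^2\big((w^\varepsilon_{xx})^2+(w^\varepsilon_t)^2\big)\le C\iint\theta^2H^2+e^{C\lambda}|W|_\partial^2 .
\end{equation}

\emph{Step 3: the remainder.} Let $r=w-w^\varepsilon$. Apply the deterministic form of \eqref{mult} on $\R\times I$ to $w^{\varepsilon'}-w^\varepsilon$, and let $\varepsilon'\to0$. This yields
\[
\iint(r_t^2+3r_{xx}^2)=\|\beta-\beta^\varepsilon\|^2_{L^2}+2\iint xr_x(H-H^\varepsilon).
\]
Since $\|r\|_2\le\varepsilon\|w_t\|_2$ and $\|r_{xx}\|_2\le2\|w_{xx}\|_2$,
\[
\|r_x\|_2^2\le\|r\|_2\|r_{xx}\|_2\le\varepsilon\iint(w_{xx}^2+w_t^2).
\]
Therefore
\[
\iint(r_{xx}^2+r_t^2)\le4\|\beta\|^2_{L^2}+2\sqrt\varepsilon\iint(w_{xx}^2+w_t^2+H^2).
\]
Now $e^{-9\lambda}\le\theta^2\le e^{4\lambda}$ and $\sqrt\varepsilon=e^{-16\lambda}$, so
\begin{equation}\label{high}
\iint\theta^2(r_{xx}^2+r_t^2)\le4e^{4\lambda}\|\beta\|^2_{L^2}+2e^{-3\lambda}\iint\theta^2(w_{xx}^2+w_t^2+H^2).
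\end{equation}
Write $w=w^\varepsilon+r$ and combine \eqref{low} with \eqref{high}. As $4e^{-3\lambda}<1/2$, the terms in $w$ on the right are absorbed. As $\lambda^3e^{-3\lambda}\le1$, we obtain \eqref{det}.
\end{proof}

\section{Proof of the Carleman estimate (Theorem \ref{thm:car})}\label{sec:car}

\begin{proof}
\emph{Step 1: decomposition.} By \eqref{green}, the traces $\beta,\sigma$ of $z$ are supported in $J$. So $W=(z,H,\beta,\sigma)$ belongs to $L^2(\Omega,\cF_T;X)$, and
\begin{equation}\label{green2}
\cL(W,\zeta)=\int_0^T(G(s),\zeta(s))\,dB(s)\qquad\text{for every }\zeta\in\cT .
\end{equation}
The martingale representation theorem, applied to the coordinates of $W$ in an orthonormal basis of $X$, gives a unique decomposition
\[
W=\overline W+\int_0^TW^s\,dB(s),\qquad\overline W=\E[W\mid\cF_0],
\]
where $s\mapsto W^s=(z^s,H^s,\beta^s,\sigma^s)$ belongs to $L^2_{\cF}(0,T;X)$. For every bounded linear map $P$ from $X$ to a Hilbert space, It\^o's isometry gives
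\begin{equation}\label{iso}
\E|PW|^2=\E|P\overline W|^2+\E\int_0^T|PW^s|^2ds .
\end{equation}

We claim that, for a.e.\ $(s,\omega)$:
\begin{itemize}
\item[(i)] $\cL(\overline W,\zeta)=0$ and $\cL(W^s,\zeta)=(G(s),\zeta(s))$ for all $\zeta\in\cT$;
\item[(ii)] $\overline W$ is supported in $J$, and $W^s$ is supported in $J\cap[s,\infty)$.
\end{itemize}
For fixed $\zeta$, the functional $\cL(\cdot,\zeta)$ is bounded on $X$. So (i) for this $\zeta$ follows from \eqref{green2} and uniqueness of the representation. A countable dense subset of $\cT$ then gives (i) for all $\zeta$. For (ii), let $P$ be the pairing of one component with a test function. If that function is supported outside $J$, then $PW=0$, and \eqref{iso} gives $P\overline W=PW^s=0$. If it is supported in $\{t<r\}$ with $0<r<T$, then $PW$ is $\cF_r$-measurable; for the traces this follows from their definition in Lemma \ref{lem:trace}. Hence $PW^s=0$ for a.e.\ $s>r$. Taking rational $r$ and countably many test functions proves (ii).

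\emph{Step 2: reflection.} Fix $(s,\omega)$ for which (i) and (ii) hold, and define
\[
\widetilde W=W^s-W^s(2s-\cdot)\in X,
\]
where all four components are reflected in time. A change of variables and (i) give
\[
\cL\big(W^s(2s-\cdot),\zeta\big)=\cL\big(W^s,\zeta(2s-\cdot)\big)=(G(s),\zeta(s)).
\]
Thus $\cL(\widetilde W,\cdot)=0$. By (ii), $\widetilde W$ has compact support, and its first two components are the odd extensions of $z^s$ and $H^s$ from $\{t>s\}$. Also $|\widetilde W|_\partial\le2|W^s|_\partial$.

With $\delta=\gamma/\lambda^3$, set
\[
\psi_s(t)=\psi(s+|t-s|)-\frac{\lambda^3}2\big(\delta-|t-s|\big)_+^2 .
\]
This function is even about $s$, and $\psi_s''\ge-2\lambda^3$ on each side of $s$. Since $\psi$ is semiconvex, it has one-sided derivatives everywhere. The jump of $\psi_s'$ at $s$ is $2(\psi'(s+)+\gamma)\ge0$. Hence $\psi_s''\ge-2\lambda^3$ on all of $\R$. Furthermore $|\psi_s'|\le2\gamma$, and
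\begin{equation}\label{loss}
0\le\psi(t)-\psi_s(t)\le\frac{\gamma^2}{2\lambda^3}\le\frac\lambda2\qquad\text{for }t\ge s .
\end{equation}
So $\psi_s$ satisfies \eqref{psi2}. Apply Proposition \ref{prop:det} to $\widetilde W$ with $\psi_s$ in place of $\psi$. Each double integral is twice the integral over $\{t>s\}$. Returning to the original weight by \eqref{loss}, we obtain
\begin{equation}\label{piece}
\lambda^3\iint\theta^2\big((z^s_{xx})^2+(z^s_t)^2\big)\le Ce^{\gamma^2/\lambda^3}\iint\theta^2(H^s)^2+e^{C\lambda}|W^s|_\partial^2 .
\end{equation}

\emph{Step 3: summation.} Proposition \ref{prop:det} applies directly to $\overline W$, so \eqref{piece} also holds with $\overline W$ in place of $W^s$. Each of the three terms in \eqref{piece} has the form $|PW^s|^2$ with $P$ independent of $(s,\omega)$. By \eqref{iso}, the same inequality holds in expectation for $W$.

Finally, for $v\in H^1_0(I)$ we have $\int_Iq\theta^2v^2\,dx=-\int_I\theta^2vv_x\,dx$, and so $\lambda\|\theta v\|\le\|\theta v_x\|$. Taking $v=z_x$ and $v=z$ supplies the first two terms of \eqref{car}.
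\end{proof}

\section{Proof of the observability inequality (Theorem \ref{thm:obs})}\label{sec:obs}

Let $y$ solve \eqref{eq}, and put
\[
\cD=\cO_N(y)+\E\int_0^T\|f\|^2dt,\qquad\ell_0=(1+M)^{-1/3}.
\]
We first bound the energy at one time by $\cD$ and a small multiple of the energy at a later time.

\begin{lemma}\label{lem:step}
There are constants $C_1,C_2\ge1$, depending only on $N$, such that
\begin{equation}\label{step}
\cE(t_*)\le e^{C_2\lambda}\cD+e^{-\lambda}\cE(t_*+h)
\end{equation}
whenever $0<h\le\ell_0$, $[t_*-h,t_*+h]\subset[0,T]$ and $\lambda\ge C_1\Gamma(h,M)$.
\end{lemma}

\begin{proof}
We take $C_1\ge100$ and enlarge it below. Since $10(1+M)h\le10(1+M)^{2/3}\le\lambda$, estimate \eqref{back} gives
\begin{equation}\label{mono}
\cE(t_1)\le e^\lambda(\cE(t_2)+\cD)\qquad\text{for }t_*-h\le t_1\le t_2\le t_*+h .
\end{equation}
Set $\gamma=10\lambda/h\le\lambda^2$, $\delta=\gamma/\lambda^3$ and
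\[
\psi(t)=\max\Big\{-4\lambda,\ \gamma\delta-\gamma\sqrt{\delta^2+(t-t_*)^2}\Big\}.
\]
Then $\psi+\lambda^3t^2/2$ is a maximum of two convex functions, and \eqref{psi} holds. Using $\gamma\delta\le\lambda$, we also find
\begin{equation}\label{values}
\psi\ge-1\quad\text{if }|t-t_*|\le1/\gamma,\qquad\qquad\psi=-4\lambda\quad\text{if }|t-t_*|\ge h/2 .
\end{equation}

Choose $\chi\in C_c^\infty(t_*-h,t_*+h)$ with $\chi=1$ for $|t-t_*|\le h/2$ and $|\chi^{(j)}|\le Ch^{-j}$ for $j\le N+2$. Theorem \ref{thm:car} applies to $z=\chi y$, with $G=\chi g$ and
\[
H=a_0z+a_1z_x+a_2z_{xx}+a_3z_t+\chi f+H_1,\qquad H_1=2\chi'y_t+(\chi''-a_3\chi')y .
\]
The traces of $z$ are those of $y$ multiplied by $\chi$. Multiplication by $\chi$ maps $H^{-N}(0,T)$ into $H^{-N}(\R)$ with norm at most $Ch^{-N}\le C\lambda^N$. So the traces and $\chi f$ contribute at most $e^{C\lambda}\cD$ to the right-hand side of \eqref{car}.

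Next we absorb the terms containing $a_j$; there are none if $M=0$. For $M>0$ put $\mu=1/(Mh^3)$, so that $\Lambda(h,M)=\log(2+\mu)$. The condition on $\lambda$ gives
\[
\frac{\gamma^2}{\lambda^3}=\frac{100}{\lambda h^2}\le\log(2+\mu),\qquad
\lambda^3\ge C_1^3M^2\max\Big\{1,\frac{\mu^2}{\log^3(2+\mu)}\Big\}.
\]
The quotient of $2+\mu$ by this maximum is bounded for $\mu>0$. Hence
\[
M^2e^{\gamma^2/\lambda^3}\le CC_1^{-3}\lambda^3 ,
\]
and the terms containing $a_j$ are absorbed if $C_1$ is large. Since $e^{\gamma^2/\lambda^3}\le e^\lambda$, we are left with
\begin{equation}\label{absorbed}
\lambda^3\,\E\int_Q\theta^2(z_{xx}^2+z_t^2)\,dx\,dt\le e^{C\lambda}\cD+Ce^\lambda\,\E\int_Q\theta^2H_1^2\,dx\,dt .
\end{equation}

On the support of $H_1$ we have $\theta^2\le e^{-4\lambda}$, by \eqref{values}. Also $|H_1|\le C\lambda^3(|y|+|y_t|)$, because $1/h\le\lambda$ and $M\le\lambda^{3/2}$. By \eqref{mono}, the last term of \eqref{absorbed} is at most
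\[
C\lambda^6e^{-2\lambda}\big(\cE(t_*+h)+\cD\big)\le e^{-\lambda}\big(\cE(t_*+h)+\cD\big)
\]
if $C_1$ is large. For $t\in[t_*,t_*+1/\gamma]$ we have $z=y$ and $\theta^2\ge e^{\lambda-2}$. Take $t_1=t_*$ in \eqref{mono} and average over $t_2$ in this interval:
\[
\cE(t_*)\le e^2\gamma\,\E\int_Q\theta^2(z_{xx}^2+z_t^2)\,dx\,dt+e^\lambda\cD .
\]
As $e^2\gamma\le\lambda^3$, this and \eqref{absorbed} prove \eqref{step}.
\end{proof}

Because $g$ is unknown, $\cE(t_*+h)$ cannot be bounded by $\cE(t_*)$. We remove it by iterating \eqref{step}.

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Fix $t<T$ and let $\ell=\min\{T-t,\ell_0\}$. Since $\Gamma(\ell_0,M)\le C(1+M^{2/3})$, we have $\Gamma(\ell,M)\le C\Gamma(T-t,M)$. Define $\nu\in(0,1)$ by $\nu^2=(C_2+1)/(C_2+2)$. For $t'\in[0,t]$ and $j\ge0$, set
\[
t_j=t'+\ell\Big(1-\frac{\nu^j}2\Big),\qquad h_j=t_{j+1}-t_j=\frac\ell2(1-\nu)\nu^j,\qquad
\lambda_j=C_1\Big(\frac\ell{h_j}\Big)^2\Gamma(\ell,M).
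\]
Then $[t_j-h_j,t_j+h_j]\subset[t',t'+\ell]\subset[0,T]$. Since $\Lambda(h_j,M)\ge\Lambda(\ell,M)$, we also have $\lambda_j\ge C_1\Gamma(h_j,M)$. So Lemma \ref{lem:step} applies with $(t_*,h,\lambda)=(t_j,h_j,\lambda_j)$. Multiply \eqref{step} by $e^{-(C_2+1)\lambda_j}$ and use $(C_2+2)\lambda_j=(C_2+1)\lambda_{j+1}$:
\[
e^{-(C_2+1)\lambda_j}\cE(t_j)-e^{-(C_2+1)\lambda_{j+1}}\cE(t_{j+1})\le e^{-\lambda_j}\cD .
\]
The function $\cE$ is bounded on $[0,T]$, and $\sum_je^{-\lambda_j}\le\sum_j\exp(-\nu^{-2j})\le C$. Summing over $j$ gives $\cE(t_0)\le Ce^{(C_2+1)\lambda_0}\cD$. Here $\lambda_0\le C\Gamma(\ell,M)$. On intervals of length at most $\ell_0$, the exponential factor in \eqref{back} is at most $e^{5(1+M^{2/3})}$. Consequently
\begin{equation}\label{sup}
\cE(t')\le e^{C\Gamma(T-t,M)}\cD\qquad\text{for all }t'\in[0,t].
\end{equation}

To estimate $g$, divide $[0,t]$ into at most $(1+T)/\ell_0$ intervals of length at most $\ell_0$. By \eqref{back} and \eqref{sup}, the integral of $\E\|g\|^2$ over each of them is at most $e^{C\Gamma(T-t,M)}\cD$. Since $1/\ell_0\le\Gamma(T-t,M)$, adding these bounds proves \eqref{obs}.
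\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{forw} and Gronwall's lemma,
\[
\cE(T)\le C(T,M,L)\Big(\cE(0)+\E\int_0^T(\|f\|^2+\|g_0\|^2)\,dt\Big).
\]
Now apply \eqref{obs} with $t=0$. The converse inequality follows from \eqref{hidden} and \eqref{back}.
\end{proof}

\begin{remark}
If $g=0$, Proposition \ref{prop:det} applies to each sample path, and \eqref{car} holds without the factor $e^{\gamma^2/\lambda^3}$. The proof above then gives \eqref{obs} with $\Gamma(h,M)$ replaced by $1+M^{2/3}+1/h$. The same bound for $\cE(0)$ holds for arbitrary $g$ if the $a_j$ are deterministic, because $\E[y\mid\cF_0]$ then solves the equation without noise. So the larger cost in Theorem \ref{thm:opt} needs both noise and a random coefficient. For the same reason, Theorem \ref{thm:opt} shows that the factor $e^{\gamma^2/\lambda^3}$ cannot be removed from \eqref{car}.
\end{remark}

\section{Proof of optimality (Theorem \ref{thm:opt})}\label{sec:opt}

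We start with a narrow Gaussian packet in the middle of the beam. Before it has spread much, the noise creates a new and larger packet. The potential then uses the new packet to cancel the old one, and the procedure is repeated. In this section the constants $C$ are absolute.

\begin{proof}
\emph{Step 1: parameters.} Let $\kappa\in(0,1)$ be a small constant, to be fixed in Step 4; no constant $C$ depends on it. Let $T\le T_0\le1/2$, with $T_0$ small in terms of $\kappa$. Write $\Lambda=\Lambda(T,M)$ and set
\[
n=1+\Big\lfloor\frac{\kappa^4}{T^2\Lambda^2}\Big\rfloor,\qquad\lambda=\frac{\kappa\sqrt n}T,\qquad\delta=\frac Tn .
\]
Then $\lambda\ge\max\{\kappa/T,\ \kappa^3/(T^2\Lambda)\}$, and we may assume $\lambda\ge1$. Since $M\le1$ and $T\le1/2$,
\begin{equation}\label{par1}
\lambda\ge\frac{\kappa^3}3\Gamma(T,M),\qquad n\lambda^3\delta^2=\kappa^2\lambda,\qquad\lambda^2\delta=\frac{\kappa^2}T .
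\end{equation}
If $n\ge2$, then $M>0$ and $1<\Lambda<\infty$. In that case $\sqrt{n-1}\le\kappa^2/(T\Lambda)$, so $\lambda\le2T^{-2}\le T^{-3}$, and
\begin{equation}\label{par2}
(n-1)\Lambda\le\kappa\lambda,\qquad\frac{\lambda^6}M\le e^{6\Lambda}.
\end{equation}

\emph{Step 2: the packets.} The function
\[
\Psi(t,x)=(1+4i\lambda t)^{-1/2}\exp\Big(-\frac{\lambda(x-\frac12)^2}{1+4i\lambda t}\Big)
\]
solves $\Psi_t=i\Psi_{xx}$. Put $p(x)=e^{-\lambda(x-1/2)^2}$ and $\phi=\re\Psi$. Then
\[
\phi_{tt}+\phi_{xxxx}=0,\qquad\phi(0)=p,\qquad\phi_t(0)=0 .
\]
For $x\in I$ we have $|\Psi|\le e^{4\lambda^3t^2}p$. Since $|1+4i\lambda t|\ge1$, differentiation gives
\begin{equation}\label{gauss}
|\partial_x^j\phi|\le C\lambda^je^{4\lambda^3t^2}p\quad(0\le j\le3),\qquad|\phi_t|\le C\lambda^2e^{4\lambda^3t^2}p .
\end{equation}
Hence there is an absolute constant $c_0\in(0,1)$ such that, with $\eta=c_0\lambda^{-2}$,
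\begin{equation}\label{near}
\tfrac12p\le\phi(t,\cdot)\le\tfrac32p\qquad\text{on $I$, for }0\le t\le6\eta .
\end{equation}
By \eqref{par1}, $6\eta\le\delta$ if $T_0$ is small.

Let $t_k=k\delta$. For $1\le k\le n-1$ define
\[
\xi_k=\operatorname{sign}\big(B(t_k+\eta)-B(t_k)\big),\qquad m_k(t)=\E[\xi_k\mid\cF_t]=\int_0^tb_k\,dB .
\]
Here $b_k\in L^2_{\cF}(0,T;\R)$ vanishes outside $[t_k,t_k+\eta]$. We have $|m_k|\le1$, $m_k=0$ for $t\le t_k$, and $m_k=\xi_k\in\{-1,1\}$ for $t\ge t_k+\eta$. Set also $m_0=1$ and $b_0=0$. For $0\le k\le n-1$ let
\[
Z_k(t,x)=\int_0^tm_k(s)\,\phi(t-s,x)\,ds .
\]
Then $Z_k=0$ for $t\le t_k$, and $\partial_tZ_k=m_k(t)p+\int_0^tm_k(s)\phi_t(t-s)\,ds$. It follows that
\begin{equation}\label{Zeq}
d\,\partial_tZ_k+\partial_x^4Z_k\,dt=p\,b_k\,dB .
\end{equation}
Put $D=e^{16\lambda^3\delta^2}$. For $t\in[0,T]$ with $t\le t_k+2\delta$, \eqref{gauss} gives
\begin{equation}\label{Zup}
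|\partial_x^jZ_k|\le C\lambda^jDp\quad(0\le j\le3),\qquad|\partial_tZ_k|\le C\lambda^2Dp .
\end{equation}
For $k\ge1$ let $J_k=[t_k+5\eta,t_k+6\eta]\subset[t_k,t_{k+1}]$. Split the integral defining $Z_k$ at $t_k+\eta$ and use \eqref{near}. Almost surely,
\begin{equation}\label{Zlow}
\xi_kZ_k\ge4\eta\cdot\tfrac12p-\eta\cdot\tfrac32p=\tfrac12\eta p\qquad\text{on }J_k\times I .
\end{equation}

\emph{Step 3: the potential.} For $0\le k\le n-2$, choose a smooth function $\chi_k(t)\in[0,1]$, equal to $1$ to the left of $J_{k+1}$ and to $0$ to its right, with $|\chi_k'|\le C\lambda^2$ and $|\chi_k''|\le C\lambda^4$. Let $\chi_{n-1}=1$. Then \eqref{Zup} holds wherever $\chi_k\ne0$ in $[0,T]$. For a number $R\ge1$ put
\[
U=\sum_{k=0}^{n-1}R^k\chi_kZ_k,\qquad\Phi=\sum_{k=0}^{n-1}R^k\big(\chi_k''Z_k+2\chi_k'\,\partial_tZ_k\big),\qquad b=\sum_{k=0}^{n-1}R^kb_k .
\]
Since $\chi_k=1$ on the support of $b_k$, \eqref{Zeq} gives
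\[
dU_t+U_{xxxx}\,dt=\Phi\,dt+p\,b\,dB,\qquad U(0)=0,\quad U_t(0)=p .
\]
If $n=1$, then $\Phi=0$, and we take $R=1$ and $a_0=0$. Suppose $n\ge2$. Then $\Phi$ vanishes outside $J_1\cup\dots\cup J_{n-1}$. On $J_k$ we have $U=R^kZ_k+R^{k-1}\chi_{k-1}Z_{k-1}$. By \eqref{Zup} and \eqref{Zlow}, there is an absolute constant $C_3\ge1$ such that
\[
|\Phi|\le C_3\lambda^4DR^{k-1}p,\qquad|U|\ge\big(\tfrac12R\eta-C_3D\big)R^{k-1}p\qquad\text{on }J_k\times I .
\]
Choose $R=4C_3\lambda^4D/(M\eta)$. As $\lambda^4/M\ge1$, we get $U\ne0$ and $|\Phi|\le M|U|$ on each $J_k\times I$. Define $a_0=\Phi/U$ on these sets and $a_0=0$ elsewhere. Then $a_0$ is progressively measurable, $|a_0|\le M$, and $\Phi=a_0U$ on $Q$.

\emph{Step 4: the total growth.} If $n\ge2$, then $R=4C_3c_0^{-1}\lambda^6D/M\le e^{C\Lambda}D$ by \eqref{par2}. So in all cases \eqref{par1} and \eqref{par2} give
\[
R^{n-1}D\le e^{C\kappa\lambda}D^n=e^{(C\kappa+16\kappa^2)\lambda}.
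\]
Fix $\kappa$ so that $C\kappa+16\kappa^2\le1/32$. At each time at most two terms of $U$ are nonzero, and $p\le e^{-\lambda/16}$ for $|x-\frac12|\ge\frac14$. Thus
\begin{equation}\label{tail}
|\partial_x^jU|\le C\lambda^3e^{-\lambda/32}\qquad\text{for }0\le j\le3\text{ and }\tfrac14\le|x-\tfrac12|\le\tfrac12 .
\end{equation}

\emph{Step 5: the boundary conditions.} Take $\vartheta\in C_c^\infty(I)$ with $\vartheta=1$ on $[\frac14,\frac34]$, and let $a_1=a_2=a_3=0$. The process $\tilde y=\vartheta U$ solves \eqref{eq} with potential $a_0$, initial data $(0,\vartheta p)$, diffusion term $g=\vartheta pb$, and source
\[
\tilde f=(\vartheta U)_{xxxx}-\vartheta U_{xxxx}.
\]
Its traces vanish, and $|\tilde f|\le C\lambda^3e^{-\lambda/32}$ by \eqref{tail}. Let $y$ be the solution with the same $a_0$, $g$ and initial data, but with $f=0$. Then $y-\tilde y$ solves \eqref{eq} with zero initial data, zero diffusion term and source $-\tilde f$. Since $T,M\le1$, estimates \eqref{forw} and \eqref{hidden} give
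\[
\cO_1(y)=\cO_1(y-\tilde y)\le C\lambda^6e^{-\lambda/16}.
\]
On the other hand, the initial energy of $y$ is $\cE(0)=\|\vartheta p\|^2\ge C^{-1}\lambda^{-1/2}$. As $\lambda\ge\kappa/T_0$, we obtain $\cE(0)\ge e^{\lambda/20}\cO_1(y)$ if $T_0$ is small. By \eqref{par1}, Theorem \ref{thm:opt} holds with $c=\kappa^3/60$.
\end{proof}

\end{document}
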